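# The Oracle Complexity of Smoothed Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of VC dimension $d$ can be learned online against a $\sigma$-smooth adversary with almost the same regret as on i.i.d. data. Haghtalab, Han, Shetty and Yang (2022) asked whether, when $d/\sigma\gg T^2$, sublinear regret over $T$ rounds requires time exponential in $d$ even with an empirical risk minimization oracle. We answer this question for horizons polynomial in $d$. We give a learner with any prescribed constant average regret that runs in time $(T/\sigma)^{O(d(\ln\ln d)^2/\ln^2 d)}$. We then show that if $d/\sigma\ge T^{2+\varepsilon}$, any learner that beats random guessing by a constant margin needs $(1/\sigma)^{\Omega(d/\ln^2 d)}$ oracle calls, even on realizable data. For polynomially large $1/\sigma$ the answer is therefore negative: the complexity is $2^{d/\ln d}$, up to powers of $\ln\ln d$ in the exponent. The learner rests on a new method for sampling maximal faces of a shrinking simplicial complex.

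## 1 Introduction

A class $H$ of binary classifiers on a domain $\mathcal X$ gives rise to two computational tasks:

**Fit($H$):** Given a list of labeled examples, find a member of $H$ that makes the fewest errors on it.

**Predict($H,T,\sigma$):** For $T$ rounds, guess the label of an instance drawn from an adversarially chosen distribution of density at most $1/\sigma$, making only $o(T)$ more errors than the best member of $H$.

The first task is empirical risk minimization (ERM), and the second is smoothed online classification. We study the cost of the second given an oracle for the first.

Statistically the two are close. If $H$ has VC dimension $d$, exponential weights over a net of $H$ has regret $\tilde O(\sqrt{dT\ln(1/\sigma)})$ (Haghtalab, Roughgarden and Shetty, 2021). The net can have $(1/\sigma)^{\Theta(d)}$ members, however. Haghtalab, Han, Shetty and Yang (2022) obtain regret $\tilde O(\sqrt{dT\sigma^{-1/2}})$ with one oracle call per round, and $O(\sqrt{T(d|\mathcal X|)^{1/2}})$ on a finite domain, where every adversary is smooth with $\sigma=1/|\mathcal X|$. Both bounds are vacuous once $d/\sigma\gg T^2$.

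Their lower bound for general algorithms applies only to running time $o(\sqrt{d/\sigma})$. They ask whether, for $d/\sigma\gg T^2$, regret $o(T)$ requires time $\Omega(\mathrm{poly}(T,2^d,1/\sigma))$. In other words, *must the cost be $2^{\Omega(d)}$?*

We first show that it need not be. Suppose that $d^{1+\varepsilon}\le T\le d^{1/\varepsilon}$ and $\ln(1/\sigma)\le d^{\varepsilon/8}$. We give a learner with regret $O(\gamma T)$ and running time

$$\exp\left(O\left(\frac{(\ln\ln d)^2}{\gamma^2}\cdot\frac{d\ln(T/\sigma)}{\ln^2 d}\right)\right).$$

It handles every VC class, adaptive adversaries and arbitrary labels, and it uses only unweighted ERM. When $1/\sigma$ is any polynomial in $T$, it achieves regret $o(T)$ in time $2^{o(d)}$.

*Can one save much more than a factor $\ln^2 d$ in the exponent?* We next show that one cannot. If $d/\sigma\ge T^{2+\varepsilon}$, a learner needs

$$\exp\left(\Omega\left(\frac{d\ln(1/\sigma)}{\ln^2 d}\right)\right)$$

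oracle calls to err on noticeably fewer than half of the rounds. This holds for randomized and improper learners, with real weights in their queries and unlimited computation between them.

For constant $\gamma$, the two exponents differ by a factor $O((\ln\ln d)^2)$, which we do not remove. Up to this factor, the cost becomes exponential in $d$ exactly when $\ln(1/\sigma)$ reaches $\ln^2 d$.

Section 2 fixes the model. Section 3 solves a sampling problem on simplicial complexes, and Section 4 turns the solution into a learner. Section 5 proves the lower bound, and Section 6 discusses related work. Three routine proofs appear in the Appendix.

## 2 Preliminaries

Let $H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, and let $\mu$ be a distribution on $\mathcal X$ that the learner can sample. In round $t$, the adversary uses the history to choose a distribution whose density with respect to $\mu$ is at most $1/\sigma$. An instance $x_t$ is drawn from it and revealed. The learner and the adversary then simultaneously choose a prediction and a label $y_t\in\{\pm1\}$. The *regret* is the learner's number of mistakes minus that of the best $h^\star\in H$ in hindsight.

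The learner reaches $H$ only through an *ERM oracle*, which maps a multiset of labeled examples to a hypothesis with the fewest errors. The learner must work with every such oracle, however it breaks ties. A call costs the size of its input, and evaluating a returned hypothesis costs one unit.

Throughout, $\varepsilon\in(0,1/2]$ is fixed, $d$ is sufficiently large, and

$$d^{1+\varepsilon}\le T\le d^{1/\varepsilon}.\tag{1}$$

Implicit constants may depend on $\varepsilon$.

Let $\mathcal K$ be the convex hull of $H$. For a finitely supported signed measure $w$, write $\langle w,f\rangle=\sum_x w(x)f(x)$. We identify a distribution $\nu$ on labeled examples with a signed measure through $\langle\nu,f\rangle=\mathbb E_\nu[yf(x)]$. Predicting a random sign with mean $f(x_t)$ errs with probability $(1-y_tf(x_t))/2$, so we call $y_tf(x_t)$ the *gain*.

We use Sauer's lemma, symmetrization, the usual concentration inequalities, and the following standard facts.

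**Rademacher bound** (see Vershynin, 2018, Chapter 8). There is an absolute constant $C_0\ge1$ such that, for any $x_1,\dots,x_n$ and independent uniform signs $\xi_i$,
$$\mathbb E\max_{h\in H}\Big|\frac1n\sum_i\xi_ih(x_i)\Big|\le C_0\sqrt{d/n}.$$

**Nets** (Haussler and Welzl, 1987). Let $\pi\le1/2$. With probability at least $1-\beta$, a sample of size $O(\pi^{-1}(D\ln(1/\pi)+\ln(1/\beta)))$ from a distribution on $\mathbb R^D$ meets every halfspace of probability at least $\pi$.

**Multiplicative weights** (Freund and Schapire, 1999). Over $B$ rounds, Hedge comes within $O(\sqrt{B\ln N})$ of the gain of the best of $N$ experts. Playing Hedge against best responses approximately solves zero-sum games. In particular, given $w_i,c_i$ with $\|w_i\|_1\le1$ and $|c_i|\le3$, we can maximize $\min_i(\langle w_i,f\rangle-c_i)$ over $f\in\mathcal K$ to within $\delta$, in time polynomial in the input size and $1/\delta$. Each approximate best response is one ERM call, with the weights rounded to a multiset of polynomial size.

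## 3 Sampling from a Shrinking Complex

A *complex* on a finite set $U$ is a family $\Delta$ of multisets over $U$ that is closed under taking sub-multisets. Its members are *faces*. We write $S+u$ for $S$ with the element or tuple $u$ added.

Suppose that a complex shrinks over time, and that we can test membership only in its current version. We would like to find a maximal face that will still be present at the next step. If faces have size below $s^2$, listing them all may take about $|U|^{s^2}$ tests. The following procedure makes only $O(s^2e^\tau)$ tests, where $\tau\ge\ln|U|$ is a parameter.

**Grow($\Delta$).** Start with $S=\emptyset$ and repeat:

1. Compute $W=\{u\in U:S+u\in\Delta\}$. If $W$ is empty, return $S$.
2. Choose $k\in\{1,\dots,s\}$ uniformly.
3. Draw $\lceil e^\tau\rceil$ independent uniform tuples $u\in W^k$. Add to $S$ the first one with $S+u\in\Delta$. If there is none, abort.

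**Theorem 1 (Surviving Faces).** Let $s\ge2$, $\tau\ge\max(4s,\ln|U|)$ and $M=2(4s^3)^{3s+1}$. Let $\Delta_1\supseteq\dots\supseteq\Delta_M$ be nonempty complexes on $U$ whose faces have size less than $s^2$. Then

$$\sum_{j<M}\Pr\big[\mathrm{Grow}(\Delta_j)\text{ returns a maximal face of }\Delta_j\text{ that lies in }\Delta_{j+1}\big]\ge e^{-\tau}(4s)^{-3s}.$$

*Proof.* Put $\eta=\tau/(4s)\ge1$. We define a random process, the *guide*, that sees all the complexes, and then compare Grow with it. The guide keeps a multiset $S$ and an interval $I$ of indices such that $S\in\Delta_j$ for all $j\in I$. It starts with $S=\emptyset$ and $I=\{1,\dots,M\}$, and alternates between two operations.

*Shrinking the interval.* For $1\le k\le s$, let $n_j(k)$ be the number of tuples $u\in U^k$ with $S+u\in\Delta_j$. The quantity $\lfloor\eta^{-1}\ln n_j(k)\rfloor$ is non-increasing in $j$ and takes values in $\{-\infty,0,1,\dots,4sk\}$. Hence $I$ splits into at most $1+\sum_{k\le s}(4sk+1)\le4s^3$ intervals on which all $s$ of these quantities are constant. The guide replaces $I$ by the first longest one, $[a,b]$. Then

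$$n_b(k)\ge e^{-\eta}n_a(k)\qquad(1\le k\le s).\tag{2}$$

Let $n=n_a(1)$. If $n=0$, the guide stops.

*Extending the face.* Otherwise, let $k$ be the least integer in $[1,s-1]$ with

$$n_a(k+1)\le e^{-4\eta}\,n\,n_a(k),$$

and let $k=s$ if there is none. By minimality, $n_a(k)\ge e^{-4\eta(k-1)}n^k$. With (2) this gives

$$n_j(k)\ge e^{-\tau}n^k\qquad(a\le j\le b).\tag{3}$$

Call $u\in U^k$ *admissible* if $S+u\in\Delta_b$ and, in the case $k<s$, the face $S+u$ has at most $e^{-2\eta}n$ one-element extensions in $\Delta_a$. The number of tuples that violate the second condition is at most

$$\frac{n_a(k+1)}{e^{-2\eta}n}\le e^{-2\eta}n_a(k)\le e^{-\eta}n_b(k)\le\frac{n_b(k)}2.$$

So the number $G$ of admissible tuples satisfies

$$G\ge n_b(k)/2\ge e^{-\eta}n_j(k)/2\qquad(a\le j\le b).\tag{4}$$

The guide adds a uniformly random admissible tuple to $S$.

We now count the extensions. At most $s-1$ of them have $k=s$, because faces have size less than $s^2$. The value $n$ never increases, since $S$ grows and $a$ does not decrease. It starts at no more than $e^{4s\eta}$, and each extension with $k<s$ divides it by at least $e^{2\eta}$. So there are at most $2s+1$ extensions of that kind.

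The guide thus extends at most $3s$ times and shrinks at most $3s+1$ times, and its final interval contains at least two indices. If $j$ is the first of them, the final $S$ is maximal in $\Delta_j$ and lies in $\Delta_{j+1}$.

Fix a trajectory of the guide, together with its final index $j$. This index lies in every interval along the trajectory. At each extension, $\mathrm{Grow}(\Delta_j)$ has $0<|W|\le n$, and it chooses the same $k$ with probability $1/s$. By (3) it then finds a tuple with probability at least $1/2$. That tuple is uniform among the $n_j(k)$ possibilities, all of which lie in $W^k$. By (4), Grow copies the guide's move with probability at least

$$\frac1{2s\,n_j(k)}\ge\frac{e^{-\eta}}{4s}\cdot\frac1G.$$

So $\mathrm{Grow}(\Delta_j)$ follows the whole trajectory with at least $(e^{-\eta}/(4s))^{3s}\ge e^{-\tau}(4s)^{-3s}$ times the guide's probability. Summing over trajectories proves the theorem. ∎

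**Remark.** Every extension either adds $s$ elements or uses up a $1/(2s)$ share of the range of $\ln n$. This is why faces of size up to $s^2$ need only $O(s)$ nested intervals, and it is the source of the square in $\ln^2d$.

## 4 Relating Prediction to Face Sampling

In this section, $1/\ln d\le\gamma\le1/8$ and $\ln(1/\sigma)\le d^{\varepsilon/8}$. Let $s$ be the largest integer for which $M=2(4s^3)^{3s+1}$ is at most $d^{\varepsilon/4}$. Then $s=\Theta(\ln d/\ln\ln d)$. Set

$$K=\lceil M/\gamma\rceil,\qquad B=\lfloor T/K\rfloor,\qquad\delta=\frac{\gamma}{10K},$$

$$D=T\lceil2\sigma^{-1}\ln T\rceil,\qquad A=\Big\lceil\frac{4C_0^2d}{\gamma^2s^2}\Big\rceil,\qquad\tau=A\ln D.$$

By (1), we have $K\le d^{\varepsilon/2}$ and $B\ge d^{1+\varepsilon/2}/2$. Also $\ln D=O(d^{\varepsilon/8})$, and $A$ is within a polylogarithmic factor of $d$. Consequently $\tau\ge4s$ and

$$e^{-A\gamma^2/2}\le\delta,\qquad K\ln(5/\gamma)\le A,\qquad\tau=o(\gamma^2B),\qquad d\ln^2D=o(\gamma^3B).\tag{5}$$

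We divide the first $KB$ rounds into $K$ blocks of length $B$, and let $w_j$ be the empirical distribution of the labeled examples in block $j$. Before the first round, the learner draws a sample $Z$ of $D$ independent points from $\mu$. Smoothness enters only through the next lemma, which is proved in Appendix A.1.

**Lemma 2.** With probability at least $1-2/T$, every block $j$ has a distribution $\nu_j$ on $Z\times\{\pm1\}$ such that $|\langle w_j-\nu_j,f\rangle|\le\gamma$ for all $f\in\mathcal K$.

Our complexes live on $U=Z^A$. For $X\in U$ and $\xi\in\{\pm1\}^A$, let $w_{X,\xi}$ be the empirical distribution of the points of $X$ with labels $\xi$. Given thresholds $\theta_1,\dots,\theta_{j-1}$, a multiset $S=\{X_1,\dots,X_k\}$ and sign vectors $\xi=(\xi_1,\dots,\xi_k)$, define

$$g_{j,S,\xi}(f)=\min\Big\{3\gamma,\ \min_{i<j}\big(\langle w_i,f\rangle-\theta_i\big),\ \min_{r\le k}\langle w_{X_r,\xi_r},f\rangle\Big\},$$

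$$v_j(S,\xi)=\max\Big\{0,\ \max_{f\in\mathcal K}g_{j,S,\xi}(f)\Big\},\qquad\rho_j(S)=\mathbb E_\xi\,v_j(S,\xi).$$

The signs in the expectation are independent and uniform. Thus $\rho_j(S)$ measures how well the mixtures that did well on past blocks can fit random labels on all the tuples of $S$ at once. It is non-increasing in both $j$ and $S$.

For $|S|\le s^2$, let $\hat\rho_j(S)$ be an estimate of $\rho_j(S)$, obtained by sampling signs and solving the resulting games. In time $\mathrm{poly}(T)$ we can make its error at most $\delta$, except with probability $1/(2K(|U|+1)^{s^2})$. Each estimate uses its own randomness, and is computed when first needed and then stored. With $\alpha_j=\gamma+10\delta j\in(\gamma,2\gamma]$, define the complex

$$\Delta_j=\{S:\ |S|\le s^2,\ \hat\rho_j(S')\ge\alpha_j\text{ for all }S'\subseteq S\}.$$

The following procedure proposes an expert for block $j$. It uses only $Z$ and the earlier blocks.

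**Propose($j$).**

1. Choose $\theta_1,\dots,\theta_j$ independently and uniformly among the multiples of $\gamma$ in $[-2,2]$.
2. Run $\mathrm{Grow}(\Delta_j)$ to obtain $S$. If it aborts, return any hypothesis.
3. Choose uniform signs $\xi$ for $S$, and a uniform pair $(X,y)\in U\times\{\pm1\}^A$.
4. Return an $\hat f\in\mathcal K$ that maximizes, to within $\delta$,
$$\min\{g_{j,S,\xi}(f),\ \langle w_{X,y},f\rangle-\theta_j+2\gamma\}.\tag{6}$$

For the analysis, fix $Z$ and a sequence of examples for which the conclusion of Lemma 2 holds, and fix any $h^\star\in H$. Call $\theta_i$ *correct* if it is the largest multiple of $\gamma$ not exceeding $\langle w_i,h^\star\rangle-3\gamma$. Call $f$ *good for block $j$* if

$$\langle\nu_j,f\rangle\ge\langle w_j,h^\star\rangle-15\gamma.$$

**Lemma 3.** Suppose that the thresholds are correct, and that $\rho_{j+1}(S)-\rho_j(S+X)\ge8\delta$ for every $X\in U$. Then steps 3 and 4 return a function that is good for block $j$ with probability at least $4\delta(2D)^{-A}$.

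*Proof.* Let $(X,y)$ consist of $A$ independent draws from $\nu_j$, and let $\xi'$ be uniform signs for $X$. As a function of $\xi$, the difference

$$v_{j+1}(S,\xi)-\mathbb E_{X,\xi'}\,v_j(S+X,(\xi,\xi'))$$

is at most $1$ and has mean at least $8\delta$. So it is at least $4\delta$ with probability at least $4\delta$. Fix such a $\xi$. It is enough to exhibit one pair $(X,y)$ for which $\hat f$ is good.

Put $u=v_{j+1}(S,\xi)\in[4\delta,3\gamma]$. Since $u>0$, some $f^\circ\in\mathcal K$ satisfies

$$g_{j,S,\xi}(f^\circ)\ge u\qquad\text{and}\qquad\langle w_j,f^\circ\rangle\ge\theta_j+u.$$

Define

$$\mathcal C=\{f\in\mathcal K:g_{j,S,\xi}(f)\ge u-\delta\},\qquad Y=\max_{f\in\mathcal C}\langle w_{X,\xi'},f\rangle.$$

If $Y\ge3\gamma$, then $v_j(S+X,(\xi,\xi'))\ge u-\delta$. The choice of $\xi$ therefore gives $4\delta\le\delta+\Pr[Y<3\gamma]$.

On the other hand, $Y$ is a function of $A$ independent signed points, each of which can change it by at most $2/A$. McDiarmid's inequality and (5) give $\Pr[Y\le\mathbb EY-\gamma]\le\delta$. Hence $\mathbb EY\le4\gamma$, and symmetrization yields

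$$\mathbb E\max_{f\in\mathcal C}\langle w_{X,y}-\nu_j,f\rangle\le8\gamma.$$

Two more applications of McDiarmid's inequality show that, with probability at least $1-2\delta>0$,

$$\max_{f\in\mathcal C}\langle w_{X,y}-\nu_j,f\rangle\le9\gamma\qquad\text{and}\qquad\langle w_{X,y},f^\circ\rangle\ge\langle\nu_j,f^\circ\rangle-\gamma.$$

Fix a pair with both properties. The second property and Lemma 2 give $\langle w_{X,y},f^\circ\rangle\ge\theta_j+u-2\gamma$. So the objective (6) is at least $u$ at $f^\circ$, and at least $u-\delta\ge0$ at $\hat f$. It follows that $\hat f\in\mathcal C$ and $\langle w_{X,y},\hat f\rangle\ge\theta_j-2\gamma$. The first property now gives

$$\langle\nu_j,\hat f\rangle\ge\theta_j-11\gamma\ge\langle w_j,h^\star\rangle-15\gamma.\qquad∎$$

**Theorem 4 (Good Proposals).** Let
$$\pi=\frac{2\delta}{M}\,(\gamma/5)^K\,e^{-\tau}(4s)^{-3s}(2D)^{-A}.$$
For all but fewer than $M$ blocks $j$, Propose($j$) returns a function that is good for block $j$ with probability at least $\pi$.

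*Proof.* Step 1 chooses the correct thresholds with probability at least $(\gamma/5)^K$. For these thresholds, imagine drawing the estimates $\hat\rho_j(S)$ in advance, for all $j\le K$ and $|S|\le s^2$. With probability at least $1/2$, all of them have error at most $\delta$. In that case the complexes have three properties.

- They are nonempty. Taking $f=h^\star$ shows that $\rho_j(\emptyset)=3\gamma$.
- They are nested. We have $\hat\rho_j\ge\hat\rho_{j+1}-2\delta$, while $\alpha_j=\alpha_{j+1}-10\delta$.
- Their faces have size less than $s^2$. If $|S|=s^2$, bounding the minimum over its tuples by their average gives $\rho_j(S)\le C_0\sqrt{d/(s^2A)}\le\gamma/2$.

Suppose that $S$ is maximal in $\Delta_j$ and lies in a later complex. Then $\rho_{j+1}(S)\ge\alpha_j+9\delta$. For every $X$, some sub-multiset of $S+X$ has estimate below $\alpha_j$, so $\rho_j(S+X)\le\alpha_j+\delta$. Thus $S$ satisfies the hypothesis of Lemma 3.

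Now take any $M$ blocks and apply Theorem 1 to their complexes. Together with Lemma 3, it shows that the success probabilities of Propose on these blocks sum to at least

$$(\gamma/5)^K\cdot\tfrac12\cdot e^{-\tau}(4s)^{-3s}\cdot4\delta(2D)^{-A}=M\pi.$$

So they cannot all be smaller than $\pi$. ∎

### 4.1 Learning can be Subexponential

**Theorem 5 (Fast Learning).** Assume (1), $\ln(1/\sigma)\le d^{\varepsilon/8}$ and $1/\ln d\le\gamma\le1/8$. There is a learner with an ERM oracle whose expected regret is at most $12\gamma T$, for every class of VC dimension at most $d$ and every adaptive $\sigma$-smooth adversary. Its running time is

$$\exp\left(O\left(\frac{(\ln\ln d)^2}{\gamma^2}\cdot\frac{d\ln(T/\sigma)}{\ln^2d}\right)\right).$$

*Proof.* At the start of block $j$, the learner makes

$$N=O\big(\pi^{-1}(D\ln(1/\pi)+\ln(K/\gamma))\big)$$

independent calls to Propose($j$). It runs Hedge on the resulting experts during the block.

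By (5), $\ln(1/\pi)=O(\tau)$, so $N=e^{O(\tau)}$. Each call makes $O(s^2e^\tau)$ membership tests, and each test uses at most $2^{s^2}$ estimates. The total time is $e^{O(\tau)}$, which is the stated bound.

View each expert as a point of $\mathbb R^Z$. Conditionally on the past, the experts of block $j$ are i.i.d. So with probability at least $1-\gamma$, in every block they meet every halfspace that has probability at least $\pi$ under that block's proposal distribution. Assume this event and the conclusion of Lemma 2.

Apply Theorem 4 to the realized sequence and its best hypothesis $h^\star$. The functions that are good for a block form a halfspace. Since the experts meet all likely halfspaces, it does not matter that the adversary may have chosen this one adaptively. Hence in all but $M$ blocks, some expert $f$ satisfies $\langle w_j,f\rangle\ge\langle w_j,h^\star\rangle-16\gamma$.

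The learner's gain therefore falls short of that of $h^\star$ by at most

$$16\gamma T+2MB+O(K\sqrt{B\ln N})+2K\le20\gamma T,$$

where we used $M\le\gamma K$ and (5). The two failure events add at most $2T(\gamma+2/T)$ in expectation. The expected regret is half of the expected shortfall. ∎

**Remark.** Take $\gamma=(\ln\ln d)^{-1/2}$, and let $1/\sigma$ be any polynomial in $T$. The regret is $o(T)$ and the time is $\exp(O(d(\ln\ln d)^3/\ln d))=2^{o(d)}$. This answers the question of Haghtalab et al. (2022) in the negative.

## 5 A Nearly Matching Lower Bound

**Theorem 6 (No Much Faster Learning).** There is a constant $c=c(\varepsilon)>0$ with the following property. Assume (1) and $d/\sigma\ge T^{2+\varepsilon}$. Consider any randomized learner that makes at most

$$\exp\big(c\,d\ln(1/\sigma)/\ln^2d\big)$$

ERM calls, possibly with real weights. There are a class of VC dimension at most $d$ on a known domain of size at most $1/\sigma$, an exact ERM oracle for it, and a fixed realizable sequence on which the learner makes at least $(1/2-o(1))T$ mistakes in expectation.

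On such a domain, every adversary is $\sigma$-smooth with respect to the uniform distribution. The class will be a union of subclasses, one for each epoch of the sequence. The subclass of the current epoch will supply a good enough answer to every query that the learner can find, so the oracle never has to reveal a later one. Apart from $d,T,\sigma$ and $\varepsilon$, the notation of this section is its own.

**Parameters.** Let $C_1$ be a large absolute constant, and set

$$b=2^{\lceil48/\varepsilon\rceil},\qquad L=\Big\lceil\log_b\frac{T\ln^2d}{d}\Big\rceil,\qquad k=\Big\lfloor\frac d{C_1bL}\Big\rfloor,\qquad\Gamma=\frac d{\sigma T^{2+\varepsilon/2}},$$

$$m=\lfloor\Gamma^{1/(12L)}\rfloor,\qquad p=\frac1{144b^2m^3},\qquad n=2kp^{-L},\qquad\tau=k\ln m.$$

Then $L=\Theta(\ln d)$, $k=\Theta(d/\ln d)$ and $kb^L\ge T$. We have $\Gamma\ge T^{\varepsilon/2}\ge2^{12L}$, so $m\ge2$. Also $\ln\Gamma=\Theta(\ln(1/\sigma))$. Therefore

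$$\tau=\Theta\Big(\frac{d\ln(1/\sigma)}{\ln^2d}\Big),\qquad nm\le d\,b^{2L}m^{12L}\le\frac1\sigma,\qquad e^\tau\ge(nm)^4.\tag{7}$$

**The class.** The domain is $[n]\times[m]$, and we call the elements of $[n]$ *sites*. A *word* $g\in[m]^n$ is the classifier that labels $(i,a)$ positively exactly when $g_i=a$. An ERM query asks for a word of the class that maximizes some additive score $q(g)=\sum_iq_i(g_i)$.

Take the complete ordered $b$-ary tree of depth $L$, and make the following independent random choices.

- Each site walks down from the root. At an internal node it moves to each child with probability $p$, and otherwise stops. Let $W_u$ be the set of sites that visit node $u$.
- Each non-root node $u$ receives a list $R_u$ of $e^{8\tau r(u)}$ independent uniform words. Here $r(u)\in[b]$ is one plus the number of siblings to its right.
- A target word $g^\star$ is chosen uniformly.

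For a non-root node $u$, let $P(u)$ be the set of sites that visit its parent but visit neither $u$ nor a left sibling of $u$. Consider a leaf $\ell$ whose path below the root is $u_1,\dots,u_L=\ell$. Let $\mathrm{Past}(\ell)$ be the union of the sets $W_v$ over all left siblings $v$ of nodes on this path. The sets

$$\mathrm{Past}(\ell),\ P(u_1),\dots,P(u_L),\ W_\ell$$

partition the sites. Let $H_\ell$ consist of the words that agree with $g^\star$ on $\mathrm{Past}(\ell)$ and, for each $j$, with some member of $R_{u_j}$ on $P(u_j)$. They are unrestricted on $W_\ell$.

The class is $H=\bigcup_\ell H_\ell$. The oracle breaks ties in favor of the leftmost leaf, and then lexicographically.

**The sequence.** There is one epoch of $k$ rounds for each leaf, from left to right, and we stop after $T$ rounds. Epoch $\ell$ goes through the first $k$ sites $i$ of $W_\ell$. For each one it draws a fair label $y$. The instance is $(i,g_i^\star)$ if $y=+1$, and otherwise it is $(i,a)$ for a uniform $a\ne g_i^\star$. If $|W_\ell|<k$, we fill the epoch with a fixed instance and fair labels. When no filling is needed, a member of the last leaf's class realizes the whole sequence.

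Appendix A.2 proves the following lemma.

**Lemma 7.** With probability $1-o(1)$, the following event $\mathcal E$ holds.

- (a) Every leaf satisfies $k\le|W_\ell|\le4k$.
- (b) For every non-root $u$ and every additive score $q$, a uniform word $g$ satisfies $\Pr_g[q(g)>\max_{R_u}q]<e^\tau/|R_u|$.
- (c) $H$ has VC dimension at most $d$.

We also need two elementary inequalities, proved in Appendix A.3.

**Lemma 8.** Let $z:[m]\to\mathbb R$ satisfy $\mathbb Ee^z=1$ under the uniform distribution. Put $\kappa=\mathbb E[ze^z]$ and $\psi(\beta)=\beta^{-1}\ln\mathbb Ee^{\beta z}$. Then for all $\beta\ge1$,

$$\mathbb E[z^2e^z]\le4\kappa\ln m\qquad\text{and}\qquad0\le e^{\psi(\beta)}-1\le\beta m^3\kappa/4.$$

Let $\mathcal G_\ell$ be the $\sigma$-field generated by:

- the learner's coins and the examples of all epochs up to and including $\ell$;
- the sets $W_u$ and lists $R_u$ for all nodes on paths to leaves $\le\ell$;
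- the letters of $g^\star$ on $\mathrm{Past}(\ell)\cup W_\ell$.

**Lemma 9.** For every $\mathcal G_\ell$-measurable additive score $q$ and every leaf $\ell'>\ell$,

$$\Pr\Big[\mathcal E\text{ and }\max_{H_{\ell'}}q>\max_{H_\ell}q\Big]\le2Le^{-\tau}.$$

*Proof.* Condition on $\mathcal G_\ell$. We may assume that (b) holds for the lists on the path to $\ell$, since $\mathcal G_\ell$ determines them. Let $u$ and $u'$ be the siblings at which the paths to $\ell$ and $\ell'$ first differ. Both classes are products over the three sets $W_u$, $P(u)$ and the remaining sites. Their factors on the remaining sites coincide, so we compare the other two.

*The factor on $W_u$.* Here $H_{\ell'}$ offers only $g^\star$. The class $H_\ell$ can copy $g^\star$ everywhere except on the sets $P(v)$, for $v$ strictly below $u$ on the path to $\ell$. On each such set, $g^\star$ is still uniform. By (b), applied to the score restricted to $P(v)$, it beats the best member of $R_v$ with probability at most $e^{-\tau}$. So $H_\ell$ does at least as well on $W_u$, except with probability $(L-1)e^{-\tau}$.

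*The factor of $H_\ell$ on $P(u)$.* From now on, restrict $q$ to $P(u)$, and put $a=\ln|R_u|\in[8\tau,8b\tau]$. If $R_u$ contains a maximizer of $q$ over all words, we are done. Otherwise (b) shows that the maximizers have probability less than $e^{\tau-a}$.

For $\lambda\ge0$ and $i\in P(u)$, set

$$z_i=\lambda q_i-\ln\mathbb Ee^{\lambda q_i},\qquad z(g)=\sum_iz_i(g_i),$$

and let $\kappa_i,\psi_i$ be as in Lemma 8. The sum $\sum_i\kappa_i$ is continuous in $\lambda$ and vanishes at $0$. As $\lambda\to\infty$, it tends to $-\ln\Pr_g[g\text{ maximizes }q]>a-\tau$. We may thus choose $\lambda>0$ with

$$\sum_i\kappa_i=a-3\tau.$$

Since $z$ is an increasing affine function of $q$, it suffices to compare values of $z$.

Under the product distribution with density $e^z$, the score $z$ has mean $a-3\tau$. By Lemma 8, its variance is at most $32b\tau\ln m\le\tau^2/2$, as $k\ge64b$. By Chebyshev's inequality, it lies in $[a-4\tau,a-2\tau]$ with probability at least $1/2$. Returning to the uniform distribution,

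$$\Pr_g[z(g)\ge a-4\tau]\ge\tfrac12e^{2\tau-a}\ge e^{\tau-a}.$$

Property (b) now gives

$$\max_{R_u}z\ge a-4\tau.\tag{8}$$

*The factor of $H_{\ell'}$ on $P(u)$.* Let $v_1=u',\dots,v_J=\ell'$ be the path from $u'$ to $\ell'$. Split $P(u)$ into

$$P_0=P(u)\setminus W_{v_1},\qquad P_j=W_{v_j}\setminus W_{v_{j+1}}\quad(1\le j<J),\qquad P_J=W_{\ell'}.$$

The class $H_{\ell'}$ is a product over these pieces. Given $\mathcal G_\ell$, the sites of $P(u)$ are assigned to the pieces independently. For $j\ge1$, a site lands in $P_j$ with probability at most $p^j/(1-bp)\le2p^j$.

Condition for a moment on all the walks. On $P_0$ the class offers at most $|R_{u'}|\le e^{a-8\tau}$ options, and on $P_j$ with $1\le j<J$ it offers at most $e^{8b\tau}$. Each option combines unrevealed letters of $g^\star$ with a member of an unrevealed list, so it is uniformly distributed.

Put $\beta_j=9b\,2^j$. Apply Markov's inequality to $e^z$ on $P_0$ and to $e^{\beta_jz}$ on $P_j$, and take a union bound over the options. Each of the following then fails with probability at most $e^{-\tau}$:

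$$\text{the best score on }P_0\text{ is at most }a-7\tau,$$

$$\text{the best score on }P_j\text{ is at most }\frac{(8b+1)\tau}{\beta_j}+\sum_{i\in P_j}\psi_i(\beta_j).$$

Under (a), the second bound also holds for $j=J$. Indeed, there are then at most $e^{4\tau}$ words on $P_J$, so the maximum of $e^{\beta_Jz}$ over them is at most $e^{4\tau}$ times its mean.

The terms $(8b+1)\tau/\beta_j$ sum to at most $\tau$. It remains to bound $\Psi=\sum_{j\ge1}\sum_{i\in P_j}\psi_i(\beta_j)$, which depends only on the walks. By their independence and Lemma 8,

$$\ln\mathbb Ee^\Psi\le\sum_i\sum_{j\ge1}2p^j\,\frac{\beta_jm^3\kappa_i}4\le36b^2m^3\tau\sum_{j\ge1}(2p)^j\le144b^2m^3p\,\tau=\tau.$$

So $\Psi\le2\tau$, except with probability $e^{-\tau}$. Outside the exceptional events, the best score of $H_{\ell'}$ on $P(u)$ is at most $(a-7\tau)+\tau+2\tau=a-4\tau$. By (8), $H_\ell$ does at least as well. The exceptional probabilities sum to at most $(L-1+J+1)e^{-\tau}\le2Le^{-\tau}$. ∎

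*Proof of Theorem 6.* By (7), we can choose $c$ so that the learner makes at most $e^{\tau/2}$ calls. Consider a modified game in which the oracle, during epoch $\ell$, optimizes only over $\bigcup_{\ell''\le\ell}H_{\ell''}$.

These classes do not depend on the letters of $g^\star$ on $W_\ell$. When a site $i\in W_\ell$ is presented, $g_i^\star$ is therefore uniform given everything that came before. So the letter in the instance is uniform under either label. Hence the learner makes $T/2$ mistakes in expectation in the modified game.

In this game, the queries of epoch $\ell$ are $\mathcal G_\ell$-measurable. By the tie-breaking rule, the true oracle gives the same answer unless a later leaf has a strictly larger score. Apply Lemma 9, with a union bound over epochs, queries and later leaves. The probability that $\mathcal E$ fails or the two games differ is at most

$$o(1)+b^{2L}e^{\tau/2}\cdot2Le^{-\tau}=o(1).$$

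Thus the learner makes at least $(1/2-o(1))T$ expected mistakes in the true game, conditionally on $\mathcal E$. Some outcome in $\mathcal E$ gives the required class, oracle and sequence. ∎

**Remark.** On finite domains the transition is abrupt. If $d|\mathcal X|\le T^{2-\varepsilon}$, the algorithm of Haghtalab et al. (2022) has sublinear regret with one call per round. If $T^{2+\varepsilon}\le d|\mathcal X|\le T^{O(1)}$, a small constant average regret requires $\exp(\Omega(d/\ln d))$ calls, and $\exp(O(d(\ln\ln d)^2/\ln d))$ calls suffice.

## 6 Related Work

Smoothed adversaries were introduced to online learning by Rakhlin, Sridharan and Tewari (2011). The first oracle-efficient learners for them are due to Haghtalab et al. (2022) and Block et al. (2022). Both papers prove running time lower bounds that are polynomial in $1/\sigma$, building on Hazan and Koren (2016). Recent algorithms dispense with knowledge of the base measure (Voitovych, Block, Rakhlin and Shetty, 2026) and attain near-optimal regret for i.i.d. instances (Buzaglo and Hazan, 2026).

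Without smoothness, Attias, Hanneke and Ramaswami (2025, 2026) prove tradeoffs between regret and oracle calls. Their 2025 construction hides future instances in nested sets of measure zero. Voitovych, Shetty, Golowich and Rakhlin (2026) prove a $2^{\Omega(d)}$ lower bound for learners that have unconditional samples from a general data process. Theorem 5 shows that polynomial smoothness excludes such a bound under (1).

Our lower bound shares the use of nested hidden sets with Attias et al., and the use of a succession of temporary leaders with Hazan and Koren. Planting an optimum that satisfies an optimizer while the other solutions stay hidden is also how Talwar (2019) separates optimization from sampling. The additional difficulty here is that a query may put weight on the entire domain.

The learner also borrows several ideas. Guessing information about the comparator reduces agnostic to realizable online learning in Ben-David, Pál and Shalev-Shwartz (2009). Hanneke (2012) predicts from the sets that a version space shatters, and our faces are an approximate form of such sets. Random signs are used with ERM in the relaxations of Rakhlin, Shamir and Sridharan (2012). Finding a stable interval among many time scales appears in Drucker (2013). To our knowledge, Theorem 1 is new.

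## A Deferred Proofs

### A.1 Proof of Lemma 2

We use the coupling of Haghtalab, Roughgarden and Shetty (2021), in its rejection sampling form. To generate $x_t$, draw $D/T$ fresh points from $\mu$. Accept each with probability $\sigma$ times the adversary's density at that point, and take the first accepted one. If none is accepted, draw $x_t$ directly.

The $D$ fresh points form an i.i.d. sample $Z'$ that is independent of $Z$. Except with probability $T(1-\sigma)^{D/T}\le1/T$, the instances $x_1,\dots,x_T$ occupy distinct positions of $Z'$.

Condition on the pooled $2D$ points, so that $Z$ is a uniformly random half of them. Let $\mathcal K^\pm$ be the convex hull of $H\cup-H$. By sampling and Hoeffding's inequality, every $f\in\mathcal K^\pm$ is within $\gamma/4$, on all the pooled points, of an average $\tilde f$ of $r=O(\gamma^{-2}\ln D)$ members of $H\cup-H$. By Sauer's lemma, such averages have at most $(2(2D+1)^d)^r$ restrictions to these points.

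For each restriction, order the points by $|\tilde f|$, breaking ties in a fixed way. The top $k$ points all fall in $Z'$ with probability at most $2^{-k}$. For a suitable $k=O(d\gamma^{-2}\ln^2D)$, this happens for no restriction, except with probability $1/T$.

Then for every $f\in\mathcal K^\pm$, all but $k$ rounds satisfy $|f(x_t)|\le\max_Z|f|+\gamma/2$. By (5), $k\le\gamma B/2$. Hence every block satisfies

$$\langle w_j,f\rangle\le\max_Z|f|+\gamma=\max_\nu\langle\nu,f\rangle+\gamma,$$

where $\nu$ ranges over the distributions on $Z\times\{\pm1\}$. Only finitely many points are involved, so the minimax theorem gives a single $\nu_j$ with $\langle w_j-\nu_j,f\rangle\le\gamma$ for all $f\in\mathcal K^\pm$. The lemma follows because $\mathcal K^\pm$ is symmetric. ∎

### A.2 Proof of Lemma 7

The tree has at most $2b^L=\mathrm{poly}(d)$ nodes, so the following bounds survive a union bound over nodes.

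(a) The size $|W_\ell|$ is binomial with mean $2k$. It leaves $[k,4k]$ with probability at most $2e^{-k/4}$.

(b) The sets $\{g:q(g)>\theta\}$ are cut out by halfspaces from $m^n$ points of $\mathbb R^{nm}$. By Sauer's lemma there are at most $(m^n+1)^{nm+1}\le\exp((nm)^3)$ of them. The list $R_u$ misses a given set of probability at least $e^\tau/|R_u|$ with probability at most $\exp(-e^\tau)\le\exp(-(nm)^4)$. So with high probability it meets all such sets. Since it misses $\{g:q(g)>\max_{R_u}q\}$, property (b) follows.

(c) We first show that each list has VC dimension less than $t=64bk$. A list has at most $m^{8bk}$ words, which settles the case $m<16$.

Let $m\ge16$ and fix $t$ points. They can be shattered only if their sites are distinct, since some word must label all of them positively. A uniform word then labels at least half of them positively with probability at most $2^tm^{-t/2}\le m^{-16bk}$. Shattering needs at least $2^{t-1}\ge3k$ such words in the list, which has probability at most

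$$\big(m^{8bk}\,m^{-16bk}\big)^{3k}=m^{-24bk^2}.$$

By (7), there are at most $(nm)^t\le m^{16bk^2}$ choices of the points. The claim therefore fails with probability at most $m^{-8bk^2}$.

VC dimension is subadditive over the factors of a product. Under (a), each $H_\ell$ thus has VC dimension at most $d_0=64bkL+4k$. If $H$ shatters $d_1\ge d_0$ points, Sauer's lemma gives $2^{d_1}\le b^L(ed_1/d_0)^{d_0}$. Since $b^L\le2^{d_0}$, it follows that $d_1\le6d_0\le C_1bkL\le d$. ∎

### A.3 Proof of Lemma 8

Since $\mathbb Ee^z=1$, we have $z\le\ln m$. Let $\varphi(x)=xe^x-e^x+1=\int_0^xte^t\,dt$, so that $\kappa=\mathbb E\varphi(z)$.

For $x\le0$, the integral gives $x^2e^x\le2\varphi(x)$. For $0\le x\le\ln m$, the identity $(x^2e^x)'=(x+2)\varphi'(x)$ gives $x^2e^x\le(2+\ln m)\varphi(x)$. As $2+\ln m\le4\ln m$ for $m\ge2$, the first inequality follows.

The number $\kappa$ is the relative entropy of the distribution $e^z/m$ with respect to the uniform one. Pinsker's inequality gives $|e^z-1|\le m\sqrt{\kappa/2}$ pointwise. The variable $e^z-1$ has mean zero and is at least $z$. Hoeffding's lemma therefore yields

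$$\mathbb Ee^{\beta z}\le\mathbb Ee^{\beta(e^z-1)}\le e^{\beta^2m^2\kappa/4},$$

so $\psi(\beta)\le\beta m^2\kappa/4$. Finally, $0\le\psi(\beta)\le\ln m$ for $\beta\ge1$, and hence $0\le e^{\psi(\beta)}-1\le m\psi(\beta)$. ∎
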